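\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\deltaopt}{\Delta_{\mathrm{opt}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{theorem*}{Theorem}

\title{Deviation Optimal Risk Bounds Beyond Uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Bernstein condition, a uniformly $\gamma$-stable empirical risk minimizer has excess risk of order $(\gamma+1/n)\log(1/\delta)$ with probability $1-\delta$. This was shown up to a factor $\log n$ by Klochkov and Zhivotovskiy (2021), and without that factor by Nguyen-Cung and Nguyen (2026). We show that for every algorithm the term $\gamma\log(1/\delta)$ can be replaced by the $L_p$ norm of the operator norms of two random $p\times p$ matrices of replace-one effects, where $p\approx\log(1/\delta)$. The new term depends on the distribution and is never of larger order than the old one. It can be of order $(d+\log(1/\delta))/n$ when the old one is of order $d\log(1/\delta)/n$. It also removes the factor $\log n$ for $L_p$-stable algorithms. A second bound requires only a one-sided, averaged stability with respect to groups of observations. We use it to show that strongly convex empirical risk minimization has a dimension-free risk bound in which the total gradient noise is not multiplied by $\log(1/\delta)$. The individual losses need not be smooth or Lipschitz.
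\end{abstract}

\section{Introduction}
A learning algorithm that reacts little to the replacement of one observation cannot overfit much. For bounds in expectation, it suffices that the reaction is small on average \cite{shalev2010}. For bounds that hold with high probability, the usual requirement is that it is small in the worst case. This paper is about the gap between the two requirements.

Let $S=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $P$ on $\mathcal X$. An algorithm maps $S$ to a decision rule $w_n=w_n(S)\in\mathcal W$. Given a loss $\ell:\mathcal X\times\mathcal W\to\mathbb R$, the risk, the empirical risk and the excess risk are
\[
R(w)=\E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w),\qquad \exc(w)=R(w)-\inf_{\mathcal W}R .
\]
The optimization error is $\deltaopt=R_n(w_n)-\inf_{\mathcal W}R_n$. The algorithm is \emph{uniformly $\gamma$-stable} \cite{bousquet2002} if changing one point of any sample changes $\ell(x,w_n)$ by at most $\gamma$, for every $x\in\mathcal X$.

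Nearly optimal tail bounds for $R(w_n)-R_n(w_n)$ under uniform stability were found by Feldman and Vondr\'ak \cite{feldman2019} and sharpened by Bousquet, Klochkov and Zhivotovskiy \cite{bkz2020}. Klochkov and Zhivotovskiy \cite{kz2021} then obtained fast rates for the excess risk. They showed that if $0\le\ell\le M$ and the Bernstein condition holds with parameter $B$, then for $\eta>0$ and $\delta\le1/e$, with probability at least $1-\delta$,
\begin{equation}\label{eq:kz}
\exc(w_n)\le\deltaopt+\eta\E\deltaopt+c(1+1/\eta)\Big(\gamma\log n+\frac{M+B}{n}\Big)\log\frac1\delta .
\end{equation}
Nguyen-Cung and Nguyen removed the factor $\log n$, first from the generalization bound \cite{nn2026a} and then from \eqref{eq:kz}. Their result \cite{nn2026b}, the best that we know of, is
\begin{equation}\label{eq:nn}
\exc(w_n)\lesssim\deltaopt+\E\deltaopt+\underbrace{\gamma\log\frac1\delta}_{\text{stability error}}+\frac{M+B}{n}\log\frac1\delta .
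\end{equation}
They also give a variant without $\E\deltaopt$. For the generalization error, the term $\gamma\log(1/\delta)$ is optimal if nothing but $\gamma$ is known about the algorithm \cite{nn2026b} (see also \cite{dewasurendra2026}).

For a given algorithm, however, this term can be far too large, for two reasons. First, $\gamma$ is a supremum over all samples and test points, however unlikely. Yuan and Li \cite{yuan2023} replaced the supremum by a moment, but their bounds keep the factor $\log n$. Second, $\gamma$ has to cover the effect of an observation on its \emph{own} loss, which in a $d$-dimensional problem is typically of order $d/n$. Then \eqref{eq:nn} gives $d\log(1/\delta)/n$, whereas one expects $(d+\log(1/\delta))/n$. This leads to the following question:

\medskip
\emph{Is there a distribution-dependent notion of stability that recovers \eqref{eq:nn} with no logarithmic loss, and in which complexity and confidence add rather than multiply?}
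\medskip

We give two such notions. Both look at the joint effect of several observations.

\subsection{Main results}
We use the Bernstein condition with several minimizers, which goes back to Koltchinskii \cite{koltchinskii2006}. It is stated with a second moment in \cite{kz2021}. We take the weaker form with a variance, as in \cite{nn2026b}.

\begin{assumption}[Generalized Bernstein condition]\label{ass:bern}
For each $w\in\mathcal W$ there is a minimizer $w^*$ of $R$ over $\mathcal W$ such that $\Var(\ell(X,w)-\ell(X,w^*))\le B\,\exc(w)$.
\end{assumption}

Let $S'=(X_1',\dots,X_n')$ be an independent copy of $S$. For $J\subseteq[n]=\{1,\dots,n\}$, let $w_n^J$ be the output of the algorithm after $X_j$ is replaced by $X_j'$ for all $j\in J$. We record the effects of single replacements in two $n\times n$ matrices,
\[
A_{ij}=\ell(X_i,w_n^{\{j\}})-\ell(X_i,w_n),\qquad A'_{ij}=\ell(X'_i,w_n^{\{j\}})-\ell(X'_i,w_n).
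\]
Let $I$ be a uniformly random $p$-element subset of $[n]$, independent of the data, and let $A_I,A'_I$ be the corresponding principal submatrices. For a symmetric algorithm one may take $I=[p]$. The \emph{spectral stability of order $p$} is
\[
\Gamma_p=\Big(\E\big(|A_I|_\op+|A'_I|_\op\big)^p\Big)^{1/p},
\]
where $|\cdot|_\op$ is the operator norm. Our first theorem applies to every algorithm.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let $0\le\ell\le M$, let $2\le p\le n$ be an even integer, and let $\eta>0$. Under Assumption~\ref{ass:bern}, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:main}
\exc(w_n)\le\deltaopt+\eta\min\{\deltaopt,\E\deltaopt\}+c\,\Gamma_p+c\Big(M+B+\frac B\eta\Big)\frac pn .
\end{equation}
Without Assumption~\ref{ass:bern}, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:var}
|R(w_n)-R_n(w_n)|\le c\Big(\Gamma_p+\sqrt{\frac pn\Var\big(\ell(X,w_n)\mid S\big)}+\frac{Mp}{n}\Big).
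\end{equation}
\end{theorem}

Values $p>n$ are of no interest, since then $Mp/n>M$. A uniformly $\gamma$-stable algorithm has $\Gamma_p\le2p\gamma$, so \eqref{eq:main} implies both \eqref{eq:kz} and \eqref{eq:nn}. More generally, bounding the operator norm by the Frobenius norm gives
\[
\Gamma_p\le2p\beta_p,\qquad\text{where}\quad\beta_p=\max_{i,j}\max\{\|A_{ij}\|_p,\|A'_{ij}\|_p\}.
\]
Thus $L_p$-stability, measured at training points and at fresh points, is enough for \eqref{eq:nn}, and the factor $\log n$ of \cite{yuan2023} is not needed.

The theorem improves on \eqref{eq:nn} even for uniformly stable empirical risk minimization (ERM). Let $X$ be uniform on $\{-1,1\}^d$, let $\mathcal W$ be the centered Euclidean ball of radius $d^{-1/2}$, and let $\ell(x,w)=1+|w|^2/2-\langle x,w\rangle$. We may take $M=3$ and $B=2$, and ERM is the projection of the sample mean onto $\mathcal W$. Let $U$ and $U'$ be the sign matrices with rows $X_1,\dots,X_p$ and $X'_1,\dots,X'_p$. The entries of $nA$ and $nA'$ are bounded by $4d$. As $n\to\infty$ with $d$ and $p$ fixed, we have in probability
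\[
nA_{[p]}\to U(U-U')^\top,\qquad nA'_{[p]}\to U'(U-U')^\top .
\]
The limit of $nA_{11}$ equals $2d$ with positive probability. Hence $\gamma\ge d/n$ for large $n$, and \eqref{eq:nn} gives $dp/n$ at best. On the other hand, $\|\,|U|_\op\|_{2p}\lesssim\sqrt d+\sqrt p$ by \cite[Theorem~4.4.5]{vershynin2018}. So $\Gamma_p\lesssim(d+p)/n$ for large $n$, and \eqref{eq:main} gives $(d+p)/n$. This is the correct order, because $2n\exc(w_n)$ converges in law to $\chi^2_d$.

For non-smooth problems an operator norm may be hard to estimate. Our second theorem uses a scalar instead. For $J\subseteq[n]$, let
\[
D_J=\sum_{i\in J}\big(\ell(X_i,w_n^J)-\ell(X_i,w_n)\big)+\sum_{i\in J}\big(\ell(X'_i,w_n)-\ell(X'_i,w_n^J)\big).
\]
The two sums have the same law. Each is the increase in the loss of a group of points when the group is taken out of the sample. For $\gamma>0$ and $m\ge0$, we call the algorithm \emph{$(\gamma,m)$-group stable} if
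\begin{equation}\label{eq:group}
\E\exp\Big(\frac{D_J}{2\gamma|J|}\Big)\le e^{m+|J|}\qquad\text{for all nonempty }J\subseteq[n].
\end{equation}
Uniform $\gamma$-stability gives $D_J\le2\gamma|J|^2$, and hence \eqref{eq:group} with $m=0$. Condition \eqref{eq:group} is one-sided, is averaged over the data, and involves no test points other than the replaced ones.

\begin{theorem}\label{th:group}
Let $w_n$ be $(\gamma,m)$-group stable. Suppose that for some minimizer $w^*$ of $R$, all $w\in\mathcal W$ and all $0\le t\le1/K$,
\begin{equation}\label{eq:mgf}
\Lambda_w(t):=\log\E\exp\Big(t\big(\exc(w)-\ell(X,w)+\ell(X,w^*)\big)\Big)\le\min\{1,\,Bt^2\exc(w)\}.
\end{equation}
Then for any $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\exc(w_n)\le(1+\eta)\bigg[\deltaopt+\Big(44\gamma+\frac{2K+(1+1/\eta)B}{n}\Big)\Big(\frac m2+2\log\frac2\delta\Big)\bigg].
\]
\end{theorem}

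The loss may be unbounded here. If $0\le\ell\le M$ and Assumption~\ref{ass:bern} holds with a single $w^*$, then \eqref{eq:mgf} holds with $K=2M$, because $e^x\le1+x+x^2$ for $|x|\le1$. The parameter $m$ absorbs the effect of an observation on its own loss, and it is added to $\log(2/\delta)$. Unlike Theorem~\ref{th:main}, which uses only $p$ replaced points and $p$ moments, Theorem~\ref{th:group} uses groups of all sizes. Both theorems concern scalar losses. We do not treat the vector-valued statistics and coordinate-dependent sensitivities of \cite{nn2026b}.

\paragraph{Additional notation.} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We write $\|Z\|_p=(\E|Z|^p)^{1/p}$, $|\cdot|$ for the Euclidean or Hilbert norm, and $|\cdot|_\Fr$ for the Frobenius norm. For a function $\varphi$ on $\mathcal X$, its mean and its sample mean are $P\varphi$ and $P_n\varphi$. The point $X\sim P$ is independent of everything else. All maps are assumed measurable, and all risks finite.

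\section{Stochastic convex optimization with sub-Gaussian gradient noise}
Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{shalev2009} showed that ERM with $\lambda$-strongly convex, $L$-Lipschitz losses has expected excess risk $O(L^2/(\lambda n))$ in any dimension. They asked for a bound with high probability. The bound $O(L^2\log(1/\delta)/(\lambda n))$ was proved in \cite{kz2021} up to a factor $\log n$, and in full in \cite{nn2026b}.

A common Lipschitz constant excludes even linear losses with Gaussian coefficients. Liu and Tong \cite{liutong} therefore studied ERM under the assumptions used for stochastic gradient methods, which concern the gradient noise at each \emph{fixed} $w$. They obtained excess risk bounds in expectation under such assumptions. Their exponential tail bounds still assume a light-tailed Lipschitz constant of $\ell(X,\cdot)$, which is a supremum over $w$. We assume only the following.

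\begin{assumption}\label{ass:sco}
The set $\mathcal W$ is a closed convex subset of a separable Hilbert space, and there is a subgradient map $G$ such that for all $x$, $w$, $w'$:
\begin{itemize}
\item $\ell(x,w')\ge\ell(x,w)+\langle G(x,w),w'-w\rangle+(\lambda/2)|w'-w|^2$;
\item $|\E G(X,w)|\le L$;
\item the noise $\xi(x,w)=G(x,w)-\E G(X,w)$ satisfies, for every vector $v$,
\[
\E\exp\langle v,\xi(X,w)\rangle\le\exp(\tau^2|v|^2/2),\qquad \E\exp\big(|\xi(X,w)|^2/\tau^2\big)\le\exp(\sigma^2/\tau^2).
\]
\end{itemize}
\end{assumption}

Here $L$ is a Lipschitz constant of the \emph{risk}, $\tau$ measures the noise in one direction, and $\sigma$ measures the total noise. By Jensen's inequality, the assumption is preserved when $\tau$ is increased. Gaussian noise with covariance $\Sigma$ satisfies it with $\tau^2=4|\Sigma|_\op$ and $\sigma^2=2\tr\Sigma$. In the Lipschitz case $|G|\le L$, it holds with $\tau=L$ and $\sigma=2L$.

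\subsection{Checking the Bernstein-type condition}\label{sec:bern}
Let $\ell_0(x,w)=\ell(x,w)-R(w)$. A convex function on a segment is the integral of its subgradients, so
\[
\ell_0(x,w')-\ell_0(x,w)=\int_0^1\big\langle\xi(x,w+\theta(w'-w)),\,w'-w\big\rangle\,d\theta .
\]
Jensen's inequality then gives, for all real $t$,
\begin{equation}\label{eq:incr}
\E\exp\big(t(\ell_0(X,w')-\ell_0(X,w))\big)\le\exp\big(t^2\tau^2|w'-w|^2/2\big).
\end{equation}
For $\lambda>0$, the minimizer $w^*$ of $R$ satisfies $(\lambda/2)|w-w^*|^2\le\exc(w)\le L|w-w^*|$. In particular, $|w-w^*|\le2L/\lambda$. Hence \eqref{eq:mgf} holds with $B=\tau^2/\lambda$ and $K=2\tau L/\lambda$.

\subsection{High probability bound for approximate minimizers}
\begin{proposition}\label{prop:erm}
Let Assumption~\ref{ass:sco} hold with $\lambda>0$, and let $\delta\in(0,1)$. Any algorithm $\widehat w$ with optimization error $\deltaopt$ satisfies, with probability at least $1-\delta$,
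\[
\exc(\widehat w)\lesssim\frac{\sigma^2+(\tau^2+L^2)\log(2/\delta)}{\lambda n}+L\sqrt{\frac{\deltaopt}{\lambda}} .
\]
\end{proposition}

For Lipschitz losses this recovers the bound of \cite{nn2026b}. It is stronger when the noise is spread over many directions, since $\sigma^2$ is not multiplied by $\log(2/\delta)$.

The bound for ERM is sharp when $L\lesssim\tau$. Take $X\sim N(0,\Sigma)$ and $\ell(x,w)=(\lambda/2)|w|^2-\langle x,w\rangle$ on the centered ball of radius $L/\lambda$. The excess risk of ERM is $\min\{|\bar X|^2,L^2\}/(2\lambda)$, where $\bar X$ is the sample mean. For $\delta\le1/2$, its $(1-\delta)$-quantile is of order $(\tr\Sigma+|\Sigma|_\op\log(1/\delta))/(\lambda n)$ whenever this quantity is below $L^2/\lambda$.

\subsection{Application to losses that are not strongly convex}
Suppose that Assumption~\ref{ass:sco} holds with $\lambda=0$, that $\mathcal W$ has diameter $r$, and that $\log(2/\delta)\le n$. Let $b^2=(\sigma^2+(\tau^2+L^2)\log(2/\delta))/n$. Fix $w_1\in\mathcal W$ and let $\widehat w$ minimize $R_n(w)+\frac{b}{2r}|w-w_1|^2$. The penalty is at most $br/2$, leaves the noise unchanged, and increases $L$ by at most $b$. Proposition~\ref{prop:erm} with $\lambda=b/r$ therefore gives, with probability at least $1-\delta$,
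\[
\exc(\widehat w)\lesssim r\,\frac{\sigma+(\tau+L)\sqrt{\log(2/\delta)}}{\sqrt n}.
\]
If $\sup_w|G(X,w)|$ is sub-Gaussian with parameter $\varphi$, we can take $\sigma,\tau,L\lesssim\varphi$. Accuracy $\epsilon$ then requires $O((r\varphi/\epsilon)^2\log(2/\delta))$ observations. In the Euclidean case, this removes two logarithmic factors from \cite[Theorem~3(b)]{liutong}.

\section{Proofs}
Throughout, $2\le p\le n$ is an even integer. As in \cite{kz2021}, we isolate the sampling error by subtracting the averaged loss. The next lemma is the counterpart of \cite[Lemma~3.1]{kz2021}, with $\Gamma_p$ in place of $\gamma p\log n$.

\begin{lemma}\label{lem:key}
Let the loss be bounded. Put $\bar\ell(x)=\E\,\ell(x,w_n)$ and $f(x,w)=\ell(x,w)-\bar\ell(x)$. Then
\[
\big\|(P-P_n)f(\cdot,w_n)\big\|_p\lesssim\Gamma_p,\qquad\big\|(Pf(\cdot,w_n)^2)^{1/2}\big\|_p\lesssim\Gamma_p\sqrt{n/p}.
\]
\end{lemma}

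It rests on an inequality for the discrete cube. We identify a map $g:\{-1,1\}^n\to\mathbb R^n$ with its multilinear extension to $[-1,1]^n$, and write $\nabla g=(\partial_jg_i)_{i,j}$ for its Jacobian matrix.

\begin{lemma}\label{lem:cube}
Let $\eps$ be uniform on $\{-1,1\}^n$ and independent of $I$. For any $g:\{-1,1\}^n\to\mathbb R^n$,
\[
\|\langle\eps,g(\eps)\rangle\|_p\lesssim\sqrt p\,\big\||g(\eps)|\big\|_p+n\big\||\nabla g(\eps)_I|_\op\big\|_p .
\]
\end{lemma}

We derive this from a Gaussian inequality. To do so, we interpolate $g$ so that only about $p$ coordinates lie strictly between $-1$ and $1$ at a time, which makes the Jacobian have rank about $p$.

\begin{lemma}\label{lem:gauss}
Let $\zeta\sim N(0,\mathrm{Id}_n)$ and let $u:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz. Let $\varrho$ be the spectral radius of $\nabla u(\zeta)$, and let $k$ be the number of its nonzero eigenvalues, counted with multiplicity. Then
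\[
\|\langle\zeta,u(\zeta)\rangle\|_p\le6\sqrt p\,\big\||u(\zeta)|\big\|_p+6\|(p+k)\varrho\|_p .
\]
\end{lemma}

Theorem~\ref{th:group} rests on a different lemma. It controls a likelihood ratio whose alternative is chosen after seeing the sample. Let $S^J$ be the sample on which $w_n^J$ is computed.

\begin{lemma}\label{lem:race}
For each $s\in\mathcal X^n$, let $q_s$ be a positive probability density with respect to $P$. Put $W(s)=\prod_iq_s(s_i)$. Then
\[
\Big(\E\sqrt{W(S)}\Big)^2\le\sum_{J\subseteq[n]}\E\prod_{i\in J}\sqrt{q_S(X_i)\,q_{S^J}(X_i')}\;\bigg(\log\frac{q_S(X_i)\,q_{S^J}(X_i')}{q_{S^J}(X_i)\,q_S(X_i')}\bigg)_+ .
\]
\end{lemma}

We now collect the tools. Let $\Phi$ be a function of independent variables $Z=(Z_1,\dots,Z_n)$, and let $\Phi^{(j)}$ be its value after $Z_j$ is replaced by an independent copy. By \cite[Theorem~15.5]{blm2013},
\[
\|(\Phi-\E\Phi)_+\|_p\le2\sqrt p\,\big\|\sqrt{V^+}\big\|_p,\qquad\text{where}\quad V^+=\E\Big[\sum\nolimits_j(\Phi-\Phi^{(j)})_+^2\,\Big|\,Z\Big].
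\]
Take $\Phi=|F|$ for a vector-valued $F$, and let $H$ be the matrix with columns $F-F^{(j)}$. If $F\ne0$, then $|F|-|F^{(j)}|\le\langle F/|F|,F-F^{(j)}\rangle$. Thus $V^+\le\E[|H|_\op^2\mid Z]$. Together with the Efron--Stein inequality, this gives
\begin{equation}\label{eq:norm}
\big\||F|\big\|_p\le\E|F|+2\sqrt p\,\big\||H|_\op\big\|_p,\qquad\E|F-\E F|^2\le\E|H|_\Fr^2 .
\end{equation}

Next, a fixed $n\times n$ matrix $H$ is controlled by its random submatrices. Let $I_1,I_2$ be independent uniformly random subsets of $[n]$ of size $p/2$, and put $N(H)^2=\E|H_{I_1\times I_2}|_\op^2$. Then
\begin{equation}\label{eq:sub}
|H|_\op\le\frac{2n}{p}N(H),\qquad|H|_\Fr\le\frac{2n}{\sqrt p}N(H),\qquad N(H)^p\le\E|H_I|_\op^p .
\end{equation}
Indeed, for unit vectors $v,v'$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac p{2n}\Big)^2v^\top Hv'=\E\,v_{I_1}^\top H_{I_1\times I_2}v'_{I_2}\le N(H)\big(\E|v_{I_1}|^2\,\E|v'_{I_2}|^2\big)^{1/2}=\frac p{2n}N(H).
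\]
Also, $(p/2n)^2|H|_\Fr^2=\E|H_{I_1\times I_2}|_\Fr^2\le(p/2)N(H)^2$. The last bound in \eqref{eq:sub} holds because $I_1\cup I_2$ can be enlarged to a uniformly random set of size $p$.

Finally, we need classical facts about zeros of polynomials. For the following theorem, see \cite[Section~3.4]{rahman2002}.

\begin{theorem*}[Grace--Walsh--Szeg\H{o}]
Let $\Psi$ be a symmetric complex polynomial that is affine in each variable. If $z_1,\dots,z_k$ lie in a closed disc, then $\Psi(z_1,\dots,z_k)=\Psi(z,\dots,z)$ for some $z$ in that disc.
\end{theorem*}

The zeros of the Hermite polynomial $e^{-\partial_x^2/2}x^p$ lie in $[-2\sqrt p,2\sqrt p]$. For $b\ge0$, the zeros of the Laguerre polynomial $L_\nu^{(b)}$ lie in $[0,4\nu+2b]$. Both bounds on the modulus follow from Gershgorin's theorem applied to the Jacobi matrices of these polynomials \cite{szego1975}. The first matrix has zero diagonal and off-diagonal entries $\sqrt j$, $j<p$. The second has diagonal entries $2j+b+1$ and off-diagonal entries $\sqrt{j(j+b)}$, $j<\nu$.

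\subsection{Proof of Lemma~\ref{lem:gauss}}
We start from the Gaussian change of variables formula, the finite-dimensional case of Ramer's formula \cite{ramer1974}. Related moment identities for the Gaussian divergence appear in \cite{privault2009}.

Put $Y=\langle\zeta,u(\zeta)\rangle$. For small real $t$, the map $x\mapsto x-tu(x)$ is a bi-Lipschitz bijection of $\mathbb R^n$ whose Jacobian determinant is positive almost everywhere. Hence
\[
\E\Big[\det\big(\mathrm{Id}-t\nabla u(\zeta)\big)\exp\big(tY-t^2|u(\zeta)|^2/2\big)\Big]=1 .
\]
The integrand is entire in $t$. For complex $|t|\le1$ it is bounded by $C_ue^{C_u|\zeta|}$, so we may differentiate $p$ times at $t=0$ under the expectation. Let $\alpha_1,\dots,\alpha_k$ be the nonzero eigenvalues of $\nabla u(\zeta)$. We obtain
\begin{equation}\label{eq:Q}
\E\,Q(Y)=0,\qquad\text{where}\quad Q(y)=\prod_{j=1}^k(1-\alpha_j\partial_y)\;e^{-|u(\zeta)|^2\partial_y^2/2}\,y^p .
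\end{equation}
Here $Q$ is a random monic polynomial of degree $p$ with real coefficients.

We claim that all zeros of $Q$ have modulus at most $r=2\sqrt p\,|u(\zeta)|+2(p+k)\varrho$. Write
\[
e^{-|u(\zeta)|^2\partial_y^2/2}y^p=\prod_{l=1}^p(y-y_l),\qquad|y_l|\le2\sqrt p\,|u(\zeta)| .
\]
Suppose that $Q(y_0)=0$. The value $Q(y_0)$ is symmetric and multi-affine in $(y_l)$, and also in $(\alpha_j)$. Applying the Grace--Walsh--Szeg\H{o} theorem twice, we find complex numbers $y_*$ and $\alpha$, with $|y_*|\le2\sqrt p\,|u(\zeta)|$ and $|\alpha|\le\varrho$, such that $(1-\alpha\partial_y)^k(y-y_*)^p$ vanishes at $y_0$. If $\alpha=0$ or $k=0$, then $y_0=y_*$. Otherwise $(y_0-y_*)/\alpha$ is a zero of
\[
(1-\partial_x)^kx^p=\sum_{j=0}^{\nu}(-1)^j\binom kj\binom pj j!\,x^{p-j}=(-1)^\nu\nu!\,x^{p-\nu}L_\nu^{(|k-p|)}(x),\qquad\nu=\min\{k,p\}.
\]
Its modulus is therefore at most $4\nu+2|k-p|=2(p+k)$. The claim follows.

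Since $p$ is even, the claim gives $Q(y)\ge(|y|-r)^p$ for real $y$ with $|y|>r$. It also gives $Q(y)\ge-(2r)^p$ for $|y|\le r$. By \eqref{eq:Q}, $\E(|Y|-r)_+^p\le\E(2r)^p$. Hence $\|Y\|_p\le3\|r\|_p$. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}
Put $\kappa=\||\nabla g(\eps)_I|_\op\|_p$ and $a=p/n$. By multilinearity, $g(z)$ and $\nabla g(z)$ are the expected values of $g$ and $\nabla g$ at a random vertex with independent coordinates of means $z_i$. For $\zeta\sim N(0,\mathrm{Id}_n)$, define
\[
z_i=\max\{-1,\min\{1,\zeta_i/a\}\},\qquad u(\zeta)=g(z),\qquad J=\{i:|\zeta_i|<a\}.
\]
With $\mu=\E|\zeta_1|=\sqrt{2/\pi}$, we have $\Pr(i\in J)\le\mu a\le p/n$.

\emph{Step 1: the Gaussian sum.} The columns of $\nabla u(\zeta)$ outside $J$ vanish. Its nonzero eigenvalues are therefore those of $a^{-1}\nabla g(z)_J$, so that $k\le|J|$ and $\varrho\le a^{-1}|\nabla g(z)_J|_\op$. Given $\zeta$, let $\eps$ have independent sign coordinates with means $z_i$. By symmetry, $\eps$ is uniform and independent of $J$. Lemma~\ref{lem:gauss} and Jensen's inequality give
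\[
\|\langle\zeta,u(\zeta)\rangle\|_p\le6\sqrt p\,\big\||g(\eps)|\big\|_p+6n\big\|(1+|J|/p)\,|\nabla g(\eps)_J|_\op\big\|_p .
\]
Condition on $|J|$, and split $J$ at random into at most $1+2|J|/p$ blocks of size at most $p/2$. The union of any two blocks is a uniformly random set of some size at most $p$. Summing over pairs of blocks, we see that the conditional $L_p$ norm of $|\nabla g(\eps)_J|_\op$ is at most $(1+2|J|/p)^2\kappa$. Since $(1+2x)^3\lesssim e^x$ for $x\ge0$ and $\E e^{|J|}\le e^{2p}$, we have $\|(1+2|J|/p)^3\|_p\lesssim1$. Thus
\begin{equation}\label{eq:smooth}
\|\langle\zeta,u(\zeta)\rangle\|_p\lesssim\sqrt p\,\big\||g(\eps)|\big\|_p+n\kappa .
\end{equation}

\emph{Step 2: back to the cube.} Let $s$ be the vector of signs of $\zeta$. Put $\rho=\E|z_1|$ and $\rho'=\E|\zeta_1z_1|/\mu$. Both numbers lie in $[1-a,1]$. Given $s$, the coordinates of $\zeta$ are independent, and the variables $z_i$, $\zeta_i$, $\zeta_iz_i$ have means $\rho s_i$, $\mu s_i$, $\mu\rho'$. By multilinearity,
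\[
\E[\zeta_ig_i(z)\mid s]=\mu s_ig_i(\rho s)+\mu(\rho'-\rho)\,\partial_ig_i(\rho s).
\]
Summing over $i$ and integrating along the segment from $\rho s$ to $s$, we get
\[
\langle s,g(s)\rangle=\frac1\mu\E\big[\langle\zeta,u(\zeta)\rangle\mid s\big]+\int_\rho^1s^\top\nabla g(\theta s)s\,d\theta-(\rho'-\rho)\tr\nabla g(\rho s).
\]
For any matrix $H$, both $|s^\top Hs|$ and $|\tr H|$ are at most $n|H|_\op$. For $\theta\in[0,1]$, Jensen's inequality and \eqref{eq:sub} give
\[
\big\||\nabla g(\theta s)|_\op\big\|_p\le\big\||\nabla g(\eps)|_\op\big\|_p\le2n\kappa/p .
\]
So the integral and the trace term each have $L_p$ norm at most $a\cdot n\cdot2n\kappa/p=2n\kappa$. The conditional expectation is bounded by \eqref{eq:smooth}. Since $s$ is uniform on the cube, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
\emph{Step 1: fresh test points.} Let $S''$ be a third independent sample, and put
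\[
F=\big(f(X_i'',w_n)\big)_{i\le n},\qquad A''_{ij}=\ell(X''_i,w_n^{\{j\}})-\ell(X''_i,w_n).
\]
The points $X'_i$ with $i\notin I_2$ are not used in computing $w_n$ or $w_n^{\{j\}}$, $j\in I_2$. Hence $A''_{I_1\times I_2}$ has the law of $A'_{I_3\times I_2}$, where $I_3$ is a uniformly random subset of $[n]\setminus I_2$ of size $p/2$. It follows that $\|N(A'')\|_p\le\Gamma_p$.

Given $S''$, the vector $F$ is a centered function of $S$, and its matrix of differences is $-A''$. By \eqref{eq:norm} and \eqref{eq:sub},
\begin{equation}\label{eq:F}
\big\||F|\big\|_p\le\big\||A''|_\Fr\big\|_p+2\sqrt p\,\big\||A''|_\op\big\|_p\lesssim n\Gamma_p/\sqrt p .
\end{equation}
Since $nPf(\cdot,w_n)^2=\E[|F|^2\mid S]$, Jensen's inequality gives the second claim of the lemma.

\emph{Step 2: symmetrization.} We pass to the cube by the standard two-sample device, which is also used in \cite{nn2026a}. Write $X_i^{+1}=X_i$ and $X_i^{-1}=X_i'$. For $\eps\in\{-1,1\}^n$, let $S_\eps=(X_i^{\eps_i})_{i\le n}$ and $w_\eps=w_n(S_\eps)$. Define
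\[
g_i(\eps)=f(X_i',w_\eps)-f(X_i,w_\eps),\qquad F_i(\eps)=f(X_i^{-\eps_i},w_\eps).
\]
For each fixed $\eps$, the pair $(S_\eps,S_{-\eps})$ has the law of $(S,S')$. Let $A(\eps)$ and $A'(\eps)$ be the matrices built from this pair, and let $\eps^i$ be $\eps$ with its $i$-th sign flipped. Directly from the definitions,
\begin{equation}\label{eq:ids}
\partial_jg_i(\eps)=\tfrac12\eps_i\eps_j\big(A_{ij}(\eps)-A'_{ij}(\eps)\big),\qquad\eps_ig_i(\eps)=F_i(\eps)-F_i(\eps^i)+A_{ii}(\eps).
\end{equation}
Now let $\eps$ be uniform and independent of the data, and take all $L_p$ norms over all the randomness. The first identity in \eqref{eq:ids} and \eqref{eq:sub} give
\[
\big\||\nabla g(\eps)_I|_\op\big\|_p\le\Gamma_p/2,\qquad\big\||\nabla g(\eps)|_\op\big\|_p\le n\Gamma_p/p .
\]
The second identity gives
\[
\E_\eps|g(\eps)|\le2\big(\E_\eps|F(\eps)|^2\big)^{1/2}+\big(\E_\eps|A(\eps)|_\Fr^2\big)^{1/2}.
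\]
The vector $F(\eps)$ has the law of $F$. So \eqref{eq:F} and \eqref{eq:sub} show that $\|\E_\eps|g(\eps)|\|_p\lesssim n\Gamma_p/\sqrt p$. Resampling $\eps_j$ changes $g$ by $0$ or by $\pm2\partial_jg$. Applying \eqref{eq:norm} conditionally on $(S,S')$, we get
\[
\big\||g(\eps)|\big\|_p\le\big\|\E_\eps|g(\eps)|\big\|_p+4\sqrt p\,\big\||\nabla g(\eps)|_\op\big\|_p\lesssim n\Gamma_p/\sqrt p .
\]
Lemma~\ref{lem:cube}, also applied conditionally on $(S,S')$, now yields $\|\langle\eps,g(\eps)\rangle\|_p\lesssim n\Gamma_p$. Finally, $\langle\eps,g(\eps)\rangle$ has the law of $\sum_i(f(X_i',w_n)-f(X_i,w_n))$. The conditional expectation of this sum given $S$ is $n(P-P_n)f(\cdot,w_n)$, so Jensen's inequality gives the first claim. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Below, $C,C_1,C_2,C_3$ are absolute constants. By Markov's inequality, $\Pr(|Z|>2e\|Z\|_p)\le e^{-p}/4$ for any $Z$. Lemma~\ref{lem:key} thus shows that, with probability at least $1-e^{-p}/2$,
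\begin{equation}\label{eq:event}
|(P-P_n)f(\cdot,w_n)|\le C\Gamma_p\quad\text{and}\quad w_n\in\mathcal W_0:=\{w:Pf(\cdot,w)^2\le r^2\},
\end{equation}
where $r=C\Gamma_p\sqrt{n/p}$. The set $\mathcal W_0$ is non-random and nonempty.

Let $e_0=\inf_{\mathcal W_0}\exc$. Choose $w_0\in\mathcal W_0$ with $\exc(w_0)\le e_0+M/n$, and let $w^*$ be the minimizer that Assumption~\ref{ass:bern} assigns to $w_0$. The non-random function $\varphi=\bar\ell-\ell(\cdot,w^*)$ is bounded by $M$ in absolute value. Its standard deviation is at most $r+\sqrt{B(e_0+M/n)}$. Put $b=\Gamma_p+(M+B)p/n$. By Bernstein's inequality, with probability at least $1-e^{-p}/2$,
\[
(P-P_n)\varphi\lesssim\sqrt{Be_0p/n}+b .
\]
Let $\Omega$ be the intersection of this event with \eqref{eq:event}. We have
\[
\exc(w_n)=R_n(w_n)-R_n(w^*)+(P-P_n)f(\cdot,w_n)+(P-P_n)\varphi .
\]
Therefore, on $\Omega$,
\begin{equation}\label{eq:self}
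e_0\le\exc(w_n)\le\deltaopt+C_1\sqrt{Be_0p/n}+C_1b .
\end{equation}
Comparing the outer terms gives $e_0\le2\deltaopt+C_2b$ on $\Omega$. The number $e_0$ is non-random, $\deltaopt\ge0$ and $\Pr(\Omega)\ge1/2$. Averaging over $\Omega$ thus also gives $e_0\le4\E\deltaopt+C_2b$. Hence, on $\Omega$,
\[
C_1\sqrt{Be_0p/n}\le\eta\min\{\deltaopt,\E\deltaopt\}+C_3\Big(\frac{Bp}{\eta n}+b\Big).
\]
Substituting this into \eqref{eq:self} proves \eqref{eq:main}.

For \eqref{eq:var}, write $R(w_n)-R_n(w_n)=(P-P_n)f(\cdot,w_n)+(P-P_n)\bar\ell$ and apply the two-sided Bernstein inequality to $\bar\ell$. On the event \eqref{eq:event}, the standard deviation of $\bar\ell(X)$ is at most $r+\Var(\ell(X,w_n)\mid S)^{1/2}$, and the bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:race}}
The idea of reading such a product as the density of fixed points of a random map, and then counting pairs of fixed points, comes from \cite{nn2026a}. There it is applied on the cube, under worst-case bounded differences. We build the random map from a Poisson race, a coupling known in information theory \cite{li2021}. This works on any space, and it makes the count depend only on the positive part of a double difference.

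We use the Mecke equation \cite[Theorem~4.4]{last2017}. It states that for a Poisson process $\Pi$ with $\sigma$-finite intensity $\pi$ and any $\Phi\ge0$,
\[
\E\sum_{\text{distinct }y_1,\dots,y_l\in\Pi}\Phi(y_1,\dots,y_l,\Pi)=\int\E\,\Phi\big(y_1,\dots,y_l,\Pi\cup\{y_1,\dots,y_l\}\big)\,d\pi^l .
\]
Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes on $\mathcal X\times(0,\infty)$ with intensity $P\otimes\mathrm{Leb}$. A point $(x,\theta)\in\Pi_i$ \emph{wins for a density $q$} if no $(y,\theta')\in\Pi_i$ has $\theta'/q(y)<\theta/q(x)$. The excluded region has intensity $\theta/q(x)$. Call a tuple $((s_i,\theta_i))_{i\le n}\in\Pi_1\times\dots\times\Pi_n$ \emph{fixed} if each of its points wins for $q_s$, where $s=(s_1,\dots,s_n)$. Let
\[
Y=\sum_{\text{fixed tuples}}W(s)^{-1/2}.
\]
Since $\int_0^\infty e^{-\theta/q(x)}d\theta=q(x)$, the Mecke equation applied in each $\Pi_i$ gives $\E Y=\E\sqrt{W(S)}$.

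To bound $\E Y^2$, we sort ordered pairs of tuples by the set $J$ of indices at which they use different points. We apply the Mecke equation with $l=2$ for $i\in J$ and with $l=1$ for $i\notin J$. The locations $(s,s')$ of the two tuples are then integrated against the law of $(S,S^J)$. Fix them, and write $q=q_s$ and $q'=q_{s'}$. The remaining integral over the second coordinates factorizes over $i$. Write $x=s_i$ and $x'=s_i'$.

If $i\notin J$, a single point must win for both $q$ and $q'$. The factor is at most $\min\{q(x),q'(x)\}\le\sqrt{q(x)q'(x)}$.

If $i\in J$, write the two points as $(x,vq(x))$ and $(x',v'q'(x'))$. The first must not lose to the second for $q$, and the second must not lose to the first for $q'$. This means that
\[
\frac{q(x')}{q'(x')}\le\frac{v'}{v}\le\frac{q(x)}{q'(x)} .
\]
So $y=\log(v'/v)$ lies in an interval $T$ of length $|T|=\big(\log\frac{q(x)q'(x')}{q'(x)q(x')}\big)_+$. The probability that neither point loses to another point of $\Pi_i$ is at most $e^{-\max\{v,v'\}}$. The factor is therefore at most
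\[
q(x)q'(x')\int_T\int_0^\infty ve^y\,e^{-v\max\{1,e^y\}}\,dv\,dy=q(x)q'(x')\int_Te^{-|y|}\,dy\le q(x)q'(x')\,|T| .
\]
Multiplying the factors and dividing by $\sqrt{W(s)W(s')}$, we find that $\E Y^2$ is at most the right-hand side in the lemma. It remains to use $(\E Y)^2\le\E Y^2$. \qed

\subsection{Proof of Theorem~\ref{th:group}}
Let $t=(44\gamma n+2K+(1+1/\eta)B)^{-1}$, and consider the densities
\[
q_w(x)=\exp\Big(t\big(\exc(w)-\ell(x,w)+\ell(x,w^*)\big)-\Lambda_w(t)\Big).
\]
Since $\Lambda_w\ge0$ and $2t\le1/K$, we have $Pq_w^2=e^{\Lambda_w(2t)-2\Lambda_w(t)}\le e$. We apply Lemma~\ref{lem:race} with $q_s=q_{w_n(s)}$.

Fix $J$ of size $k\ge1$. The $k$ logarithms in its term sum to $tD_J$. By the AM--GM inequality, the product of their positive parts is at most $(t(D_J)_+/k)^k$. Put
\[
U=\prod_{i\in J}q_{w_n}(X_i'),\qquad U'=\prod_{i\in J}q_{w_n^J}(X_i),\qquad\text{so that}\quad\prod_{i\in J}q_{w_n}(X_i)\,q_{w_n^J}(X_i')=e^{tD_J}UU'.
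\]
In both $U$ and $U'$, the density is evaluated at points independent of it. Hence $\E U^2\le e^k$ and $\E U'^2\le e^k$, and so $\E UU'\le e^k$. By the Cauchy--Schwarz inequality, the term of $J$ is at most
\[
e^{k/2}\Big(\E\,e^{tD_J}\big(t(D_J)_+/k\big)^{2k}\Big)^{1/2}.
\]
Let $Z=D_J/(2\gamma k)$. On the event $Z>0$, we have
\[
tD_J\le\frac Z{22},\qquad\frac{tD_J}{k}\le\frac{Z}{22n},\qquad Z^{2k}\le\Big(\frac{4k}{e}\Big)^{2k}e^{Z/2}.
\]
By \eqref{eq:group}, the term of $J$ is therefore at most
\[
e^{k/2}\Big(\frac{4k}{22en}\Big)^ke^{(m+k)/2}=e^{m/2}\Big(\frac{2k}{11n}\Big)^k .
\]
There are at most $(en/k)^k$ sets of size $k$, and $2e/11<1/2$. The empty set contributes $1$. Hence $(\E\sqrt{W(S)})^2\le2e^{m/2}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\log W(S)\le m/2+2\log(2/\delta).
\]
On the other hand, \eqref{eq:mgf} and $tB\le\eta/(1+\eta)$ give
\[
\frac{\log W(S)}{tn}=\exc(w_n)-R_n(w_n)+R_n(w^*)-\frac{\Lambda_{w_n}(t)}{t}\ge\frac{\exc(w_n)}{1+\eta}-\deltaopt .
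\]
The last two displays prove the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:erm}}
Let $w_n$ be the exact empirical minimizer. Strong convexity gives $|\widehat w-w_n|\le\sqrt{2\deltaopt/\lambda}$, and $R$ is $L$-Lipschitz. It therefore suffices to bound $\exc(w_n)$. Replacing $\tau$ and $L$ by their maximum, we may assume that $\tau=L$. We show that $w_n$ is $(\gamma,m)$-group stable with
\[
\gamma=\frac{128\tau^2}{\lambda n},\qquad m=\frac{\sigma^2}{16\tau^2}.
\]
The proposition then follows from Theorem~\ref{th:group} with $\eta=1$ and the values of $B$ and $K$ from Section~\ref{sec:bern}.

\emph{Step 1: sums of noise vectors.} Fix $w$. Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi(X,w)$, let $\Xi$ be their sum, and let $\theta=1/(32k\tau^2)$. We claim that
\begin{equation}\label{eq:noise}
\phi:=\E e^{\theta|\Xi|^2}\le e^m .
\end{equation}
Note that $\phi<\infty$, since $|\Xi|^2\le k\sum_i|\xi_i|^2$. We use the standard decoupling argument \cite[Section~6.1]{vershynin2018}. Let $T$ be a uniformly random subset of $[k]$, and let $\Xi_T=\sum_{i\in T}\xi_i$. Then $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle=4\E_T\langle\Xi_T,\Xi_{T^c}\rangle$. Jensen's inequality, the sub-Gaussian bound for $\Xi_{T^c}$, and Jensen's inequality again give
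\[
\E e^{2\theta\sum_{i\ne j}\langle\xi_i,\xi_j\rangle}\le\E e^{8\theta\langle\Xi_T,\Xi_{T^c}\rangle}\le\E e^{32\theta^2k\tau^2|\Xi_T|^2}=\E e^{\theta|\Xi_T|^2}\le\phi .
\]
By independence and Jensen's inequality, $\E e^{2\theta\sum_i|\xi_i|^2}\le e^m$. The Cauchy--Schwarz inequality now gives $\phi\le e^{m/2}\phi^{1/2}$, which is \eqref{eq:noise}.

\emph{Step 2: an intermediate minimizer.} Fix $J$ of size $k\ge1$, and define
\[
F_0=\sum_{i\notin J}\ell(X_i,\cdot)+kR,\qquad h=\sum_{i\in J}\ell_0(X_i,\cdot),\qquad h'=\sum_{i\in J}\ell_0(X'_i,\cdot).
\]
The functions $F_0$, $F_0+h$ and $F_0+h'$ are $\lambda n$-strongly convex. Let $w^0$ minimize $F_0$. The other two are minimized by $w_n$ and $w_n^J$. Put $V=|\sum_{i\in J}\xi(X_i,w^0)|+2kL$. Then
\[
\lambda n|w_n-w^0|^2\le h(w^0)-h(w_n)\le V|w_n-w^0| .
\]
The first inequality is the sum of the quadratic growth bounds for $F_0$ and $F_0+h$. The second uses the subgradient inequality at $w^0$ and the Lipschitz property of $R$. The same argument applies to $h'$, with $V'$ defined from the points $X_i'$. Therefore
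\begin{equation}\label{eq:V}
h(w^0)-h(w_n)\le\frac{V^2}{\lambda n},\qquad|w_n^J-w^0|\le\frac{V'}{\lambda n}.
\end{equation}
The point $w^0$ is independent of $(X_i,X_i')_{i\in J}$. Using \eqref{eq:noise} and $V^2\le2|\sum_{i\in J}\xi(X_i,w^0)|^2+8k^2\tau^2$, we obtain
\begin{equation}\label{eq:V2}
\E\exp\Big(\frac{V^2}{64k\tau^2}\Big)\le e^{m+k},
\end{equation}
and the same bound holds for $V'$.

\emph{Step 3: group stability.} We have $D_J=[h(w_n^J)-h(w_n)]+[h'(w_n)-h'(w_n^J)]$, and the two brackets have the same law. By convexity and the Cauchy--Schwarz inequality,
\[
\E e^{D_J/(2\gamma k)}\le\E e^{(h(w_n^J)-h(w_n))/(\gamma k)}\le\Big(\E e^{2(h(w_n^J)-h(w^0))/(\gamma k)}\Big)^{1/2}\Big(\E e^{2(h(w^0)-h(w_n))/(\gamma k)}\Big)^{1/2}.
\]
By \eqref{eq:V} and \eqref{eq:V2}, the last expectation is at most $e^{m+k}$. For the other one, note that the pair $(w_n^J,w^0)$ is independent of $(X_i)_{i\in J}$. By \eqref{eq:incr}, \eqref{eq:V} and \eqref{eq:V2}, that expectation is at most
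\[
\E\exp\Big(\frac{2\tau^2|w_n^J-w^0|^2}{\gamma^2k}\Big)\le\E\exp\Big(\frac{2V'^2}{128^2k\tau^2}\Big)\le e^{m+k}.
\]
This proves \eqref{eq:group}. \qed

\end{document}
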